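# On the out-of-sample dominance of the Mallows model averaging estimator over least squares with Gaussian regressors

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C21, C53

**Keywords:** Finite sample size; Model averaging; Out-of-sample mean squared error; Random regressors; Treatment effect

**Abstract.** This note compares Mallows averaging of nested models with ordinary least squares in predicting a new observation. The errors and the optional regressors are Gaussian, and there are at least two more observations than regressors. Averaging has strictly smaller mean squared error at every parameter value if regressors are added in groups of at least five, or in groups of at least four with at least six in the last group. The number of models is unrestricted. Under the same conditions, the averaging estimator of a randomized treatment effect is unbiased and has smaller variance than least squares.

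## 1. Introduction

The Mallows model averaging (MMA) estimator of Hansen (2007) has two kinds of guarantee. One is asymptotic optimality; see Peng et al. (2025) for recent results. The other is dominance over ordinary least squares (OLS). For nested models, Hansen (2014) obtained asymptotic dominance when regressors enter in groups of at least four. With \(n\) observations and \(p\) regressors, Zhang et al. (2016) obtained exact dominance for groups of at least \(4(n-p)/(n-p-2)\). Chen et al. (2023) proved a related exact result that compares stacking with model selection.

These exact results measure error at the observed regressors. Does dominance also hold at a new observation? The distinction disappears in Hansen's limit, but it matters in finite samples. Conditionally on the design, even the James–Stein estimator can predict much worse than OLS (Huber and Leeb, 2013). After averaging over Gaussian designs, dominance is known for estimators with a single shrinkage factor (Baranchik, 1973; Takada, 1979), which combine two models. For many models, Chen et al. (2026) study out-of-sample risk in a random matrix limit. We know of no exact out-of-sample dominance result for MMA with more than two models.

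This note gives such a result for Gaussian regressors, any number of nested models and every \(n\ge p+2\). The required group size does not grow as \(n-p\) falls. Section 2 describes the setting, Section 3 compares the mean squared errors (MSE), and Section 4 states what remains open. The Appendix contains the proofs.

## 2. Estimation

Consider the model
\[
y_i=x_i^\top\beta+e_i,\qquad e_i\sim \mathrm{Normal}(0,\sigma^2),\qquad i=0,1,\ldots,n, \tag{2.1}
\]
where observation \(0\) is to be predicted from the others. The \(p\) regressors form \(M\ge2\) groups of sizes \(k_1,\ldots,k_M\). Write \(x_i=(x_{1i}^\top,z_i^\top)^\top\), where \(x_{1i}\) is the first group. This group is nonrandom and may be empty, and its design matrix \(X_1\) has full column rank. The other regressors satisfy
\[
z_i\sim\mathrm{Normal}(\Pi^\top x_{1i},\Sigma), \tag{2.2}
\]
with \(\Pi\) and the positive definite matrix \(\Sigma\) unknown. All the \(z_i\) and \(e_i\) are independent. Throughout, \(r=n-p\ge2\).

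Model \(m\) uses the first \(m\) groups. It has \(v_m=k_1+\cdots+k_m\) regressors, design matrix \(X_m\), residual sum of squares \(U_m\), and OLS estimator \(\hat\beta_m\), padded with zeros. Let \(X=X_M\) and \(\hat\beta_{OLS}=\hat\beta_M\). The MMA estimator is \(\hat\beta_{MMA}=\sum_m\hat w_m\hat\beta_m\), where \(\hat w\) minimizes
\[
\Big\|y-X\sum_mw_m\hat\beta_m\Big\|^2+2\hat\sigma^2\sum_mw_mv_m \tag{2.3}
\]
over nonnegative weights that sum to one. Here \(\hat\sigma^2=U_M/\rho\). The usual divisor is \(\rho=r\), and we allow any \(\rho\ge r\).

## 3. MSE comparison

The out-of-sample MSE of an estimator is \(R(\tilde\beta)=E(y_0-x_0^\top\tilde\beta)^2\), with the expectation taken over regressors and errors. We say that MMA *dominates* OLS if \(R(\hat\beta_{MMA})<R(\hat\beta_{OLS})\) for all \((\beta,\sigma^2,\Pi,\Sigma)\). Put
\[
\kappa=1+x_{10}^\top(X_1^\top X_1)^{-1}x_{10},\quad N_m=n-v_m-1,\quad c=\frac{r+2}{\rho},\quad \theta=\frac r{r+4},
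\]
\[
\lambda_m=\theta\min\{k_m-4,\;k_m/2\},\qquad
\gamma_m=\frac{N_1}{N_{m-1}}\left\{\frac{k_m}{N_m}-\frac{c(k_m-\lambda_m)}{N_{m-1}-3}\right\}.
\]

**Theorem 1.** *In the setting of Section 2, if \(k_m\ge4\) for all \(m\ge2\), then*
\[
R(\hat\beta_{OLS})-R(\hat\beta_{MMA})\ge\kappa\sigma^2\sum_{m=2}^M\gamma_m\,E(\hat w_1+\cdots+\hat w_{m-1}).
\]

The proof is in Appendix A.1. Since \(\hat w_1>0\) almost surely, dominance follows whenever all the tail sums \(\gamma_m+\cdots+\gamma_M\) are positive. Appendix A.2 verifies this in three cases.

**Corollary 1.** *In the setting of Section 2, MMA dominates OLS under each of the following conditions:*

*(i) \(k_m\ge4\) for all \(m\ge2\), and \(k_M\ge6\);*

*(ii) \(k_m\ge5\) for all \(m\ge2\);*

*(iii) \(k_m\ge4\) for all \(m\ge2\), and \(\rho\ge r+2\).*

The in-sample condition of Zhang et al. (2016) always implies (ii), so under (2.2) it also guarantees out-of-sample dominance. It can be much more demanding than (ii). It requires groups of twelve when \(r=3\), and no grouping satisfies it when \(r=2\).

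Brown (1990) and Spiess (2017) showed that better prediction from random controls yields better estimation of a single coefficient. Their argument now applies to MMA over many nested sets of controls.

**Corollary 2.** *Suppose that a condition of Corollary 1 holds. Let \(\tau\) be the coefficient of a regressor in the first group whose row of \(\Pi\) is zero, such as a randomized treatment. Then \(\hat\tau_{MMA}\) is unbiased, and \(\mathrm{Var}(\hat\tau_{MMA})<\mathrm{Var}(\hat\tau_{OLS})\).*

These moments are taken over the controls as well as the errors; see Appendix A.3. The last result, proved in Appendix A.4, shows how little the group sizes can be reduced. Its first part concerns a single shrinkage factor and is close to the work of Baranchik (1973) and Takada (1979).

**Theorem 2.** *Consider the setting of Section 2.*

*(i) If \(M=2\) and \(k_2\ge4\), then MMA dominates OLS.*

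*(ii) If \(k_M\le3\), \(r\ge6\) and \(\rho\le r+2\), then \(R(\hat\beta_{MMA})>R(\hat\beta_{OLS})\) for some \(\beta\), whatever the other group sizes.*

Thus, for \(r\ge6\), divisor \(r+2\) and any number of added groups of a common size, dominance holds if and only if that size is at least four.

## 4. Concluding remarks

With Gaussian regressors, groups of five make nested MMA a uniformly better predictor than OLS at every sample size for which OLS has finite MSE. One gap remains. With the usual divisor \(r\) and \(M\ge3\), we have not decided whether groups of exactly four suffice. The proofs also rely on (2.2), and the results make no claim conditionally on the realized design.

## Appendix

### A.1. Proof of Theorem 1

**Reduction.** We follow Spiess (2017). Write the matrix with rows \(z_i^\top\) as \(X_1\Pi+\tilde Z\). For either estimator, let \(\Delta\) be the error in the coefficients of \(z\). The error in the first group is
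\[
-\Pi\Delta+(X_1^\top X_1)^{-1}X_1^\top(e-\tilde Z\Delta). \tag{A.1}
\]
The weights and \(\Delta\) depend only on the data projected off \(X_1\). These data form a sample of size \(n-k_1\) with an empty first group, and they are independent of \(X_1^\top(e,\tilde Z)\). Hence \(R=\kappa(\sigma^2+E\Delta^\top\Sigma\Delta)\).

We may therefore work in the projected sample, where \(\kappa=1\). A block triangular change of regressors makes \(\Sigma=I\).

Let \(n_m=N_m+1\), \(a_m=N_1/N_m\) and \(s=\hat\sigma^2\). Let \(P_m\) project onto the columns of \(X_m\), and let \(x_{0m}\) be the part of \(x_0\) used in model \(m\). Define
\[
T_m=U_{m-1}-U_m,\qquad \varepsilon_m=y_0-x_0^\top\hat\beta_m,\qquad \delta_m=\varepsilon_{m-1}-\varepsilon_m,
\]
\[
\chi_m=X_m(X_m^\top X_m)^{-1}x_{0m},\qquad H_m=1+\|\chi_m\|^2,\qquad H_1=1.
\]
The variable \(s\) is independent of all the \(T_m,\varepsilon_m,H_m\), so we may hold it fixed and integrate it out afterwards. For bounded Lipschitz \(F\), the chi-squared identity gives
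\[
E\{sF(s)\}=\sigma^2\rho^{-1}E\{rF(s)+2sF'(s)\}. \tag{A.2}
\]

**The weights.** As in Hansen (2014), put \(d_j=\hat w_1+\cdots+\hat w_{j-1}\). These values minimize \(\sum_j(d_j^2T_j-2sk_jd_j)\) subject to \(0\le d_2\le\cdots\le d_M\le1\). This is an isotonic regression (Robertson et al., 1988, Chapter 1; see also Chen et al., 2023). Its solution is \(d_j=d_{j|1}\), where
\[
d_{j|i}=\min\Big\{1,\ \max_{i\le g<j}\ \min_{h\ge j}\frac{s(v_h-v_g)}{U_g-U_h}\Big\},\qquad i<j,
\]
is the solution when only models \(i,\ldots,M\) are averaged. Set \(d_{j|j}=0\).

We use the following standard facts. For almost every \(T=(T_2,\ldots,T_M)\), the level sets of \(j\mapsto d_{j|i}\) are locally constant *blocks* \(B=(g,h]\). Write \(T_B=U_g-U_h\) and \(k_B=v_h-v_g\). A block is either *free*, with value \(d_B=sk_B/T_B<1\), or *saturated*, with value one. In both cases
\[
d_B(U_g-U_m)\le s(v_m-v_g),\qquad m\in B, \tag{A.3}
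\]
and \(d_{j|i'}=d_{j|i}\) for \(i\le i'\le g<j\). Finally, \(d_{j|i}=\max\{d_{i+1|i},d_{j|i+1}\}\).

**Two lemmas.** For scalar variables, write \(\langle\xi,\zeta\rangle=E(\xi\zeta\mid T)\) and \(|\xi|_T^2=\langle\xi,\xi\rangle\).

**Lemma 1.** *There are \(q_j=q_j(T)\in[0,1]\) such that \(\langle\varepsilon_l,\delta_j\rangle=q_j\langle\varepsilon_l,\varepsilon_{j-1}\rangle\) for \(l<j\). Consequently, \(\langle\varepsilon_l,\varepsilon_m\rangle\) is nonnegative and nonincreasing in \(m\ge l\), and \(\langle\varepsilon_l,\delta_j\rangle\ge0\) for \(l<j\).*

*Proof.* Let \(W\) consist of groups \(j,\ldots,M\) and the column \(e/\sigma\). Let \(w_0\) be the corresponding new row, and \(b\) the coefficient vector, whose last entry is \(\sigma\). Let \(\hat b\) be the estimate of group \(j\) in model \(j\), padded with zeros. Partitioned regression gives
\[
\varepsilon_{j-1}=b^\top(w_0-W^\top\chi_{j-1}),\qquad \delta_j=\hat b^\top(w_0-W^\top\chi_{j-1}).
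\]
Given \(X_{j-1}\) and \(x_{0,j-1}\), three objects are independent:

- \((I-P_{j-1})W\), which determines \((\hat b,T_j,\ldots,T_M)\), with a law that does not depend on the conditioning;
- the components of \((w_0,P_{j-1}W)\) along \(b\), which determine \((\varepsilon_l,T_l)_{l<j}\);
- the components orthogonal to \(b\), which have mean zero.

This proves the identity with \(q_j=E(\hat b^\top b\mid T_j,\ldots,T_M)/\|b\|^2\).

Let \(b_j\) be the coefficient of group \(j\). If \(b_j=0\), then \(q_j=0\). Otherwise put \(\varsigma^2=\|b\|^2-\|b_j\|^2\), and let \(G\) be the Gram matrix of group \(j\) after projection off \(X_{j-1}\). Omitting the padding, \(\xi=G^{1/2}\hat b\) is \(\mathrm{Normal}(G^{1/2}b_j,\varsigma^2I)\) given \(G\). Also \(T_j=\|\xi\|^2\), and \((G,\xi)\) is independent of the later \(T\)'s.

Let \(\xi_1\) be the coordinate of \(\xi\) along its mean, and put \(Q=\|G^{1/2}b_j\|/\|b_j\|\). Then \(Q^2\) is chi-squared with \(n_{j-1}\ge3\) degrees of freedom. The other coordinates of \(\xi\) are symmetric and independent of \((G,\xi_1)\), so
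\[
\|b\|^2q_j=E(\|b_j\|\xi_1/Q\mid T_j).
\]
This is nonnegative because \(E(\xi_1\mid Q,|\xi_1|)\ge0\).

Given \(\xi_1\), the density of \(Q\) is proportional to \(Q^{n_{j-1}-1}\exp\{(2Q\|b_j\|\xi_1-Q^2\|b\|^2)/(2\varsigma^2)\}\). Divide it by \(Q\) and integrate the derivative to get
\[
\|b\|^2-E(\|b_j\|\xi_1/Q\mid\xi_1)=\varsigma^2(n_{j-1}-2)E(Q^{-2}\mid\xi_1)>0.
\]
Hence \(q_j\le1\). ∎

The next lemma integrates by parts in the regressors, in the manner of Haff (1979) and Bellec (2023). For a function \(f\) of \(T\), put \(\mathcal D_jf=\sum_{l<j}\varepsilon_l\,\partial f/\partial U_l\), with \(s\) held fixed.

**Lemma 2.** *For bounded Lipschitz \(f\),*
\[
E(f\varepsilon_m\varepsilon_M)=\sigma^2E\Big(fH_m-2\varepsilon_m\sum_i\delta_i\,\partial f/\partial T_i\Big), \tag{A.4}
\]
\[
E(fT_jH_m)=E[\varepsilon_m\{f(n_{j-1}\varepsilon_{j-1}-n_j\varepsilon_j)+2T_j\mathcal D_jf\}],\quad m<j, \tag{A.5}
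\]
\[
E\{f\varepsilon_m(N_j\varepsilon_j-N_{j-1}\varepsilon_{j-1})\}=2E(T_j\varepsilon_m\mathcal D_jf),\quad m\ge j, \tag{A.6}
\]
\[
E\{f(N_jH_j-N_{j-1}H_{j-1})\}=-2E(\delta_j\mathcal D_jf). \tag{A.7}
\]

*Proof.* Since \(\varepsilon_M=e_0-\chi_M^\top e\) and \(\varepsilon_m=y_0-\chi_m^\top y\), (A.4) is Stein's (1981) lemma in \((y,y_0)\).

For the other identities, let \(\mathcal X=(X,y)\), and let \(D_u\) differentiate with respect to \(\mathcal X\) in the direction \(u(x_0^\top,y_0)\). Consider a vector field \(\Psi=K\cdot(x_0^\top,y_0)^\top\), where the matrix \(K\) depends on \(\mathcal X\). Let \(\operatorname{div}\Psi\) be the trace of \(u\mapsto D_u\Psi\). Stein's lemma in \(\mathcal X\) gives
\[
E\operatorname{div}\Psi=E\operatorname{tr}(K\mathcal X^\top).
\]
With \(\hat e_m=(I-P_m)y\), differentiation of the normal equations yields
\[
D_u\hat e_m=\varepsilon_m(I-P_m)u-\chi_mu^\top\hat e_m,\qquad D_uU_m=2\varepsilon_mu^\top\hat e_m,
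\]
\[
D_u\varepsilon_m=-(H_m-1)u^\top\hat e_m-\varepsilon_mu^\top\chi_m,\qquad
D_u\chi_m=(H_m-1)(I-P_m)u-\chi_mu^\top\chi_m.
\]
Thus \(\operatorname{div}\hat e_m=n_m\varepsilon_m\) and \(\operatorname{div}\chi_m=N_m(H_m-1)\). For \(u\) in the range of \(P_j-P_{j-1}\), we have \(D_uf=2(u^\top y)\mathcal D_jf\).

The field \(f\varepsilon_m(\hat e_{j-1}-\hat e_j)\) has \(\operatorname{tr}(K\mathcal X^\top)=fT_jI(m<j)\) and gives (A.5) and (A.6). The field \(f(\chi_j-\chi_{j-1})\) has trace \(fk_j\) and gives (A.7).

To justify Stein's lemma, note that \(K\) is locally Lipschitz where \(X\) has full rank. The excluded set has codimension \(r+1\ge3\), so almost every line in a given direction misses it. The entries of \(K\) and their partial derivatives are bounded by a multiple of \((1+\|y\|)^4\{1+\operatorname{tr}(X^\top X)^{-1}\}\). This is integrable, because the trace has a finite moment of order \(5/4\). ∎

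By (A.7) and Lemma 1,
\[
E(fH_m)\ge a_mEf\quad\text{if }\partial f/\partial U_l\le0\text{ for all }l<m, \tag{A.8}
\]
with equality if these derivatives vanish. Note that \(\partial d_j/\partial U_l\le0\) for \(l<j\).

**Decomposition.** The MMA forecast error is \(\bar\varepsilon=\varepsilon_M+\sum_jd_j\delta_j\). Put
\[
\eta_j=d_j(1-d_j),\qquad \psi_{ij}=d_{j|i}^2-d_{j|i+1}^2,\qquad f_{ij}=d_{j|i}^2-(d_j-d_i)^2.
\]
Summation by parts gives \(\sum_{i<j}\psi_{ij}\varepsilon_i=d_j^2\varepsilon_1-\sum_{2\le i<j}d_{j|i}^2\delta_i\). Since \(\varepsilon_1=\varepsilon_M+\sum_i\delta_i\), it follows that \(\bar\varepsilon^2-\varepsilon_M^2=I_1+I_2+I_3\), where
\[
I_1=\varepsilon_M\sum_j(d_j+\eta_j)\delta_j,\qquad
I_2=\sum_{1\le i<j}\psi_{ij}\varepsilon_i\delta_j,\qquad
I_3=\sum_{2\le i<j}f_{ij}\delta_i\delta_j.
\]

**Step 1: the term \(I_1\).** Take differences of (A.4) in \(m\). With \(\eta_B=d_B(1-d_B)\),
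\[
\sigma^{-2}EI_1=-\sum_jE\{(d_j+\eta_j)(H_j-H_{j-1})\}+4E\sum_{B=(g,h]}\eta_B\frac{|\varepsilon_g-\varepsilon_h|_T^2}{T_B}. \tag{A.9}
\]
By (A.7) and Lemma 1, the \(j\)th expectation in the first sum is at least \(k_jN_j^{-1}E\{(d_j+\eta_j)H_{j-1}\}\).

For the second sum, combine (A.5) at \(m=j-1\) with (A.6) at \(m=j\):
\[
E(fT_jH_{j-1})=E[f\{N_j\delta_j^2+(k_j+1)\delta_j\varepsilon_{j-1}\}+2T_j\delta_j\mathcal D_jf].
\]
Take \(f=\eta_j/(T_j+\iota)\) and let \(\iota\downarrow0\). If \(j\in B=(g,h]\), then \(\mathcal D_j\eta_j=\varepsilon_g\,\partial\eta_j/\partial U_g\) and \(\partial\eta_j/\partial U_g\ge-\eta_j/T_B\). Using Lemma 1, \(k_j\ge4\), \(T_B\ge U_g-U_j\) and monotone convergence, we get \(E(\eta_jH_{j-1})\ge N_jE(\eta_jL_j)\), where
\[
L_j=\frac{|\delta_j|_T^2}{T_j}+\frac1{N_j}\left\{\frac{3\langle\delta_j,\varepsilon_{j-1}\rangle}{T_j}-\frac{2\langle\delta_j,\varepsilon_g\rangle}{U_g-U_j}\right\}.
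\]
We claim that, with \(0/0=0\),
\[
L_j\ge\frac{|\varepsilon_g-\varepsilon_j|_T^2}{U_g-U_j}-\frac{|\varepsilon_g-\varepsilon_{j-1}|_T^2}{U_g-U_{j-1}}. \tag{A.10}
\]
This is immediate for \(j=g+1\). Otherwise put \(\zeta=\varepsilon_g-\varepsilon_{j-1}\), \(\xi=q_j\varepsilon_{j-1}\) and \(x=T_j/(U_g-U_j)\). By Lemma 1, \(\delta_j-\xi\) is orthogonal to \(\xi\) and \(\zeta\), and \(\langle\delta_j,\varepsilon_{j-1}\rangle\ge|\xi|_T^2\). So \(U_g-U_j\) times the difference of the two sides of (A.10) is at least
\[
\frac x{1-x}|\zeta|_T^2-2\Big(1+\frac1{N_j}\Big)\langle\zeta,\xi\rangle+\frac{1-x}x\Big(1+\frac3{N_j}\Big)|\xi|_T^2.
\]
This is nonnegative because \((1+1/N_j)^2\le1+3/N_j\).

Summing (A.10) over each block bounds the last term of (A.9) by \(4\sum_jN_j^{-1}E(\eta_jH_{j-1})\). The function \(k_jd_j+(k_j-4)\eta_j\) increases with \(d_j\), so (A.8) gives
\[
EI_1\le-\sigma^2\sum_j\frac{a_{j-1}}{N_j}E\{k_jd_j+(k_j-4)\eta_j\}. \tag{A.11}
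\]

**Step 2: the term \(I_2\).** Fix \(i<M\), and put \(d=d_{i+1|i}\), \(V_m=\langle\varepsilon_i,\varepsilon_m\rangle\) and
\[
J_i=\sum_{j>i}\psi_{ij}(V_{j-1}-V_j),\qquad \Lambda=\sum_{j>i}(k_j-4)\psi_{ij},\qquad S=\sum_{C=(g,h]}d_C^2V_g.
\]
Here \(C\) runs over the blocks of \(d_{\cdot|i+1}\) with \(d_C<d\). These are the free blocks that merge with group \(i+1\) when model \(i\) is added.

Apply (A.5) with \(m=i\) and \(f=\psi_{ij}\), sum over \(j\), and use the equality case of (A.8):
\[
a_iE\sum_j\psi_{ij}T_j=E\Big\{\sum_j\psi_{ij}(n_{j-1}V_{j-1}-n_jV_j)-4d^2V_iI(d<1)+4S\Big\}.
\]
On the left, \(\sum_j\psi_{ij}T_j\le s\sum_jk_j(d_{j|i}-d_{j|i+1})\). This follows from \(d_CT_C=sk_C\) and from (A.3) for the first block of \(d_{\cdot|i}\).

On the right, \(\psi_{ij}=(d^2-d_{j|i+1}^2)_+\) is nonincreasing in \(j\). Put \(\omega_m=\psi_{im}-\psi_{i,m+1}\ge0\), with \(\psi_{i,M+1}=0\), so that \(\sum_{m>i}\omega_m=d^2\). The expression in braces is at least
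\[
(n_i-4)J_i+\sum_{m>i}\omega_m(v_m-v_i-4)V_m+4S\ \ge\ (n_i-4)J_i+\Lambda V_M+4S.
\]

Next, \(\partial\Lambda/\partial T_m\le2d_C^3/s\) for \(m\in C\), and the derivative is nonpositive for all other \(m\). For fixed \(s\), (A.4) therefore gives \(E(\Lambda V_M)\ge\sigma^2E(a_i\Lambda-4S/s)\). Since \(s\,\partial\Lambda/\partial s\le2\Lambda\), integration over \(s\) and (A.2) give
\[
E(\Lambda V_M)\ge\theta\sigma^{-2}E(s\Lambda V_M)\ge\theta a_iE(s\Lambda)-4ES.
\]
With \(\varphi_j(x)=k_jx-\lambda_jx^2\), we have shown that
\[
EJ_i\le\frac{a_i}{n_i-4}\sum_{j>i}E[s\{\varphi_j(d_{j|i})-\varphi_j(d_{j|i+1})\}].
\]
Each difference is nonnegative because \(\lambda_j\le k_j/2\), and \(a_i/(n_i-4)\) increases with \(i\). Replace this factor by its value at \(i=j-1\), so that the sum over \(i\) telescopes. As \(s\,\partial\varphi_j(d_j)/\partial s\le\varphi_j(d_j)\), (A.2) yields
\[
EI_2\le c\sigma^2\sum_j\frac{a_{j-1}}{N_{j-1}-3}E\{(k_j-\lambda_j)d_j+\lambda_j\eta_j\}. \tag{A.12}
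\]

**Step 3: \(EI_3\le0\).** Fix \(j\). Write \(A_l=\langle\varepsilon_l,\delta_j\rangle\ge0\) for \(l<j\), and \(f_i=f_{ij}\) for \(2\le i<j\), with \(f_1=f_j=0\). We must show that \(E\sum_if_i(A_i-A_{i-1})\ge0\). The function \(f_i\) takes two forms:

- On a block \(B=(g,h]\) preceding that of \(j\), it equals \(f_B=2d_Bd_j-d_B^2\ge0\), and \(T_B\,\partial f_B/\partial U_g\ge-f_B\).
- On the block of \(j\), it equals \(d_{j|i}^2\), which is nonincreasing in \(i\) and does not depend on \(U_l\) for \(l<i\).

Define
\[
t_i=\frac{d_iT_i}s,\qquad Y_i=N_1-\sum_{m=2}^it_m,\qquad u_i=\Big(\frac{Y_{i-1}+Y_i}2-2\Big)^{-1}.
\]
By (A.3), \(Y_i\ge N_i\), with equality at the left end of every block and the right end of every free block. For \(2\le i<M\) it follows that \(N_iu_i\le1\), \(u_i\le1/5\) and \(t_iu_i\le2\).

For \(i\) in a free block \((g,h]\), we have \(u_i^{-1}=N_h-2+d_B\{(U_{i-1}+U_i)/2-U_h\}/s\). In a saturated block the same formula holds with \(g\) in place of \(h\). Hence, for \(l<i\),
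\[
\frac{\partial u_i}{\partial U_l}=-\frac{d_iu_i^2}{2s}I(l=i-1)+\pi_iI(l=g),
\]
where \(\pi_i\ge0\) always, and \(\pi_i=\{u_i-(N_h-2)u_i^2\}/T_B\) in a free block.

The function \(f_iu_i\) is bounded and Lipschitz. Apply (A.6) to it for group \(i\), with \(m=j-1\) and \(m=j\), and subtract. Summing over \(i\) gives \(E\sum_if_i(A_i-A_{i-1})=E\sum_{l<j}C_lA_l\), where
\[
C_l=f_l(1-N_lu_l)+f_{l+1}(N_lu_{l+1}-1-t_{l+1}u_{l+1}^2)+C_l'.
\]
Terms with \(f_1\) or \(f_j\) are zero. If \(l\) is the left end of a block \(B\), then
\[
C_l'=2\sum_{i\in B,\ i<j}T_i\Big(f_i\pi_i+u_i\frac{\partial f_i}{\partial U_l}\Big),
\]
and otherwise \(C_l'=0\).

It suffices to prove \(C_l\ge0\). The first term of \(C_l\) is nonnegative, which settles \(l=j-1\). For \(l<j-1\), write \(t=t_{l+1}\) and \(u=u_{l+1}\).

*Suppose \(l\) and \(l+1\) lie in one block.* Then \(f_l\ge f_{l+1}\), so \(C_l\ge f_{l+1}\{N_l(u-u_l)-tu^2\}\). From \(u_l^{-1}\ge u^{-1}+t/2\) and \(tu\le2\), we get \(u-u_l\ge tu^2/4\). As \(N_l\ge4\), this gives \(C_l\ge0\).

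*Suppose \(l\) is the left end of \(B=(l,h]\).* Then \(u^{-1}=N_l-2-t/2\), so
\[
N_lu-1-tu^2=u(2+t/2-tu)\ge\frac2{N_l-2}.
\]
If \(j\in B\), then \(C_l'\ge0\) and we are done. Otherwise \(B\) is free and \(h<M\). The midpoint rule underestimates the integral of a convex function, so
\[
C_l'\ge-\frac{2f_B(N_h-2)}{k_B}\sum_{i\in B}t_iu_i^2
\ge-\frac{2f_B(N_h-2)}{k_B}\int_{N_h}^{N_l}\frac{dx}{(x-2)^2}=-\frac{2f_B}{N_l-2}.
\]
Again \(C_l\ge0\), and so \(EI_3\le0\).

Finally, add (A.11) and (A.12). The coefficient of \(E\eta_j\) is nonpositive, because \(c\lambda_j\le k_j-4\) and \(N_{j-1}-3>N_j\). The coefficient of \(Ed_j\) is \(-\sigma^2\gamma_j\). This proves Theorem 1. ∎

### A.2. Proof of Corollary 1

Under (iii), \(c\le1\) and every \(\gamma_m\) is positive. For (i) and (ii), it suffices to take the largest value \(c=(r+2)/r\).

Suppose that \(k_m\ge\underline k\ge4\) and \(c(1-\lambda_m/k_m)\le c'\) for \(2\le m<M\). The function \(G(x)=1-c'/\{1+(\underline k-3)x\}\) is increasing and concave, and for these \(m\),
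\[
\frac{\gamma_m}{N_1}\ge\Big(\frac1{N_m}-\frac1{N_{m-1}}\Big)G\Big(\frac1{N_m}\Big)\ge\int_{1/N_{m-1}}^{1/N_m}G(x)\,dx.
\]
With \(x_*=1/N_{M-1}\), it follows that
\[
\gamma_m+\cdots+\gamma_{M-1}\ge N_1\min\Big\{0,\int_0^{x_*}G\Big\}\ge-N_1x_*\max\{0,J\},\qquad J=-\frac{G(0)+G(x_*)}2.
\]
Write \(k=k_M\). Then \(\gamma_M=N_1x_*L\), where \(L=k/(r-1)-c(k-\lambda_M)/(r+k-4)\). We need \(L>\max\{0,J\}\).

Under (i), take \(\underline k=4\) and \(c'=c\). Then \(rJ=2-(r+2)/\{2(r+k)\}\), which is below \(2\) always and at most \(7/4\) when \(k=6\). Since \(\lambda_M\ge\theta k/3\),
\[
rL\ge\frac k6\Big(2+\frac6{r-1}-\frac8{r+4}\Big)>\frac{1.9k}6.
\]
The last step holds because \(8/(r+4)-6/(r-1)\) is nonpositive for \(r\le16\) and is always below \(2/(r+4)\). This proves (i).

Under (ii), only \(k=5\) remains. Take \(\underline k=5\) and \(c'=c(1-\theta/5)\). Then
\[
J=\frac{4c(r+5)^2}{5(r+4)(r+6)}-1<\frac{5c}6-1=\frac{10-r}{6r},\qquad rL\ge\frac{10}{r^2-1}+\frac r{r+4}.
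\]
The last expression exceeds \((10-r)/6\), by substitution for \(r=2,\ldots,6\) and because it exceeds \(1/2\) for \(r\ge7\). ∎

### A.3. Proof of Corollary 2

The coordinate of \(\Pi\Delta\) corresponding to \(\tau\) is zero. By (A.1), both estimators of \(\tau\) are unbiased given \(\Delta\). Each has variance \(R/\kappa\) times the corresponding diagonal entry of \((X_1^\top X_1)^{-1}\). Now apply Corollary 1. ∎

### A.4. Proof of Theorem 2

The reduction, the decomposition and Lemmas 1 and 2 hold for all group sizes. First let \(M=2\), and write \(k=k_2\), \(T=T_2\), \(d=\min\{1,ks/T\}\) and \(V_m=\langle\varepsilon_1,\varepsilon_m\rangle\). Then \(I_3=0\) and \(EI_2=E\{d^2(V_1-V_2)\}\). From (A.6), from (A.5), and from (A.4) with (A.2), respectively,
\[
(r-1)EI_1=-E[V_2\{kd+(k-4)d(1-d)\}],
\]
\[
E(d^2T)=E[d^2\{(r+k)V_1-rV_2-4V_1I(d<1)\}],
\]
\[
E\{ksd+2d^2(V_1-V_2)I(d<1)\}=\rho^{-1}E[kdV_2\{r+2I(d<1)\}].
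\]
Since \(dT=ks\) when \(d<1\), these combine to give
\[
R(\hat\beta_{OLS})-R(\hat\beta_{MMA})=E[V_2d\{\alpha(1-d)+\alpha'd\}]+\frac{E\{\Omega I(d=1)\}}{r+k-2}, \tag{A.13}
\]
where \(\Omega=2V_1+2(1+k/\rho)V_2+ks-T\) is positive on \(\{d=1\}\), and
\[
\alpha=\frac{2k-4}{r-1}-\frac{ck}{r+k-2},\qquad \alpha'=\frac k{r-1}-\frac{ck-k+4}{r+k-2}.
\]
For \(k\ge4\) we have \(c/(r+k-2)\le1/r\), so both constants are positive. This proves (i).

Under the conditions of (ii), \(c\ge1\) and \(\alpha<0\). Let the constant \(V_1=Ey_0^2\) tend to infinity. From the representation of \(T\) in Lemma 1,
\[
E\exp(-tT)=(1+2t\sigma^2)^{r/2}(1+2tV_1)^{-(r+k)/2}.
\]
Apply Markov's inequality with \(t=x/(ks)\) and integrate over \(s\). This gives \(\Pr(d\ge x)\le C(xV_1)^{-(r+k)/2}\) for \(0<x\le1\), with \(C\) constant. As \(r+k\ge7\), it follows that \(Ed^2=O(V_1^{-2})\) and \(Ed^3=O(V_1^{-3})\). By (A.2), also \(E(sd^2)=O(V_1^{-2})\).

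By (A.4) and (A.2),
\[
(r/\rho)E(V_2d^2)\le E(sd^2)+4V_1Ed^3=O(V_1^{-2}).
\]
The last term of (A.13) is likewise at most a multiple of \(E(sd^2)+V_1Ed^3\). On the other hand, (A.4) and Jensen's inequality give
\[
E(V_2d)\ge\sigma^2Ed\ge\sigma^2E\{ks/(ks+ET)\},
\]
which has order \(V_1^{-1}\). So (A.13) is negative for large \(V_1\).

For \(M\ge3\), fix such a coefficient for the last group, and let the coefficient of group \(M-1\) tend to infinity along a ray. The variables \(s,T_M,\varepsilon_M,\delta_M\) do not change, while \(T_j\to\infty\) almost surely for \(2\le j<M\). For these \(j\), we have \(d_j\le\min\{1,sp/T_j\}\) and \(\delta_j^2\le T_jH_M\). Dominated convergence gives
\[
\bar\varepsilon\to\varepsilon_M+\min\{1,k_Ms/T_M\}\delta_M
\]
in mean square. The limit is the error of MMA with only the last two models. Conditioning on the first \(M-1\) groups and applying the reduction shows that its MSE exceeds that of OLS. ∎

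## References

Baranchik, A.J., 1973. Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. Ann. Statist. 1, 312–321.

Bellec, P.C., 2023. Out-of-sample error estimation for M-estimators with convex penalty. Inf. Inference 12.

Brown, L.D., 1990. An ancillarity paradox which appears in multiple linear regression. Ann. Statist. 18, 471–493.

Chen, K., Jiang, D., Zhang, X., 2026. Double descent, ensemble emergence, and large model averaging in high-dimensional multimodel prediction. arXiv:2605.13203.

Chen, X., Klusowski, J.M., Tan, Y.S., 2023. Error reduction from stacked regressions. arXiv:2309.09880.

Haff, L.R., 1979. An identity for the Wishart distribution with applications. J. Multivariate Anal. 9, 531–544.

Hansen, B.E., 2007. Least squares model averaging. Econometrica 75, 1175–1189.

Hansen, B.E., 2014. Model averaging, asymptotic risk, and regressor groups. Quant. Econ. 5, 495–530.

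Huber, N., Leeb, H., 2013. Shrinkage estimators for prediction out-of-sample: Conditional performance. Comm. Statist. Theory Methods 42. arXiv:1209.0899.

Peng, J., Li, Y., Yang, Y., 2025. On optimality of Mallows model averaging. J. Amer. Statist. Assoc. 120. arXiv:2309.13239.

Robertson, T., Wright, F.T., Dykstra, R.L., 1988. Order Restricted Statistical Inference. Wiley.

Spiess, J., 2017. Unbiased shrinkage estimation. arXiv:1708.06436.

Stein, C.M., 1981. Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9, 1135–1151.

Takada, Y., 1979. A family of minimax estimators in some multiple regression problems. Ann. Statist. 7, 1144–1147.

Zhang, X., Ullah, A., Zhao, S., 2016. On the dominance of Mallows model averaging estimator over ordinary least squares estimator. Econom. Lett. 142, 69–73.
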